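# The sharp variable selection threshold of globally quadratic approximations in Poisson regression with log and power links

Claude

*Autonomous unpublished manuscript*

**Abstract** Guastavino and Benvenuto replace the identity-link Poisson likelihood by a least squares functional whose weights depend on the counts. We determine how far this idea extends to the log link and to the Box–Cox links with exponent in $(-1,1)$. The setting is the worst case over bounded deterministic designs with a fixed number $p\ge3$ of covariates, normalized Gram matrix bounded below by a sufficiently small constant, and means in a fixed interval $[m,M]$. For procedures that see the design only through such functionals, with arbitrary weights and transformations of the counts, the smallest coefficient that can be selected consistently from $n$ observations is
$$\exp\{-(\kappa+o(1))\log n/\log\log n\},$$
whereas it is of order $n^{-1/2}$ for unrestricted procedures. The constant $\kappa$ is explicit and depends only on $M/m$. The lower bound holds for every penalty. An adaptive reweighted Lasso, whose weights come from a rational approximation of the link, attains it.

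**Keywords** Sparse Poisson regression · Model selection · Weighted least squares · Minimax lower bound · Rational approximation

**Mathematics Subject Classification** 62J07 · 62J12 · 62C20 · 41A20

## 1 Introduction

Least squares remains a popular way to fit count data, because it gives access to fast solvers and to piecewise linear Lasso paths. The counts are usually transformed first, as in Anscombe (1948), or weighted by an estimate of their variance, as in Neyman's chi-square. The bias of particular choices has been studied at length. Mighell (1999) computed it for the weights $1/(Y+1)$ and removed it by modifying the response, and further variants are compared in Ji et al (2020) and Csanád et al (2026). Brown et al (2010) tuned the square root transformation to reduce its bias at high counts. Santos Silva and Tenreyro (2006) and O'Hara and Kotze (2010) showed that least squares on logarithms can be badly biased. On the other hand, Spitzer et al (2026) found that regularized quadratic objectives compete well with the likelihood in low-dose imaging.

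Guastavino and Benvenuto (2019) built a variable selection method, APRiL, on the globally quadratic approximation with weights $1/(Y+1)$. Their analysis concerns the identity link and deterministic designs. On the basis of a simulation, they also argue that the method is suitable for data generated with the log link. That simulation has Gaussian covariates, for which a misspecified loss is known to preserve the direction of the regression vector (Li and Duan 1989; Neykov et al 2016). This leaves open what a globally quadratic approximation can achieve for the log link on deterministic designs, if its weights and responses are chosen as well as possible.

In this work we answer that question for a fixed number $p\ge3$ of bounded covariates and means in a fixed interval $[m,M]$, under a small lower bound on the normalized Gram matrix. Let $k_n\sim\log n/\log\log n$ be the largest integer with $k_n!\le n$. We prove that the worst-case selection threshold is
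$$\exp\{-\kappa k_n+O(k_n/\log k_n)\},$$
where
$$\kappa=2\operatorname{arccosh}D,\qquad \frac Mm=\frac{D(D+2)^3}{(D+1)(D-1)^3},\qquad D>1. \tag{1}$$
Thus a quadratic approximation can be made consistent, but it cannot reach any polynomial rate. The same threshold holds for all Box–Cox links with exponent in $(-1,1)$, including the square root. The lower bound applies even to a procedure that is given all the quadratic approximations at once.

To our knowledge, earlier negative results concern particular weights and transformations, or exact unbiasedness. They give no rate valid for all choices depending on $n$. The closest positive result for general designs is that of Huggins et al (2017), who gain accuracy by raising the degree of the loss in the parameter. Here that degree stays equal to two.

Several ingredients are borrowed. The duality between approximation and moment matching comes from functional estimation (Lepski et al 1999; Wu and Yang 2016). In our setting the data-dependent weights turn the polynomial problem of those papers into a weighted rational one. We use multipoint Padé approximants (Gonchar and López Lagomasino 1978) and a test polynomial of the type introduced by Newman (1964). The interpolation nodes come from the two-variable Chebyshev polynomials of Koornwinder (1974), restricted to a line. The total variation estimate combines Lindeberg's replacement method with the splitting technique used, for example, by Bally and Caramellino (2016).

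Section 2 describes the model and the class of procedures. Section 3 states the results and gives the estimator that attains the threshold. Section 4 contains concluding remarks, and Section 5 the proofs.

## 2 Model description

Fix $0<m<M$, an exponent $\alpha\in(-1,1)$, an integer $p\ge3$ and a constant $b>0$. The link function is
$$g(\theta)=\frac{\theta^\alpha-1}{\alpha}\quad(\alpha\ne0),\qquad g(\theta)=\log\theta\quad(\alpha=0).$$
We observe independent counts $\mathbf Y=(Y_1,\dots,Y_n)$ with
$$Y_i\sim\mathrm{Poisson}(\mu_i^*),\qquad g(\mu_i^*)=\mathbf x_i^T\beta^*,$$
where $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^T$ is the $i$-th row of a deterministic matrix $\mathbf X$. The active set is $\mathscr A^*=\{j\ge1:\beta_j^*\neq0\}$. We denote by $\mathscr P_n(\varepsilon)$ the set of pairs $(\mathbf X,\beta^*)$ such that

(H1) $|x_{ij}|\le1$ for all $i,j$, and $\mathbf X^T\mathbf X\succeq bn\,\mathbf I$;

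(H2) $m\le\mu_i^*\le M$ for all $i$;

(H3) $|\beta_j^*|\ge\varepsilon$ for all $j\in\mathscr A^*$.

A weight function $a\ge0$ and a transformation $t$ define the globally quadratic functional
$$\mathcal Q_{a,t}(\beta)=\frac1{2n}\sum_{i=1}^n a(Y_i)\big(t(Y_i)-\mathbf x_i^T\beta\big)^2. \tag{2}$$
APRiL uses $a(y)=1/(y+1)$ and $t(y)=y$.

To allow for cross validation, fix an integer $V\ge1$ and a partition of $\{1,\dots,n\}$ into folds $I_1,\dots,I_V$ whose sizes differ by at most one. Set
$$\mathbf S_{y,v}=\sum_{i\in I_v:\,Y_i=y}\mathbf x_i\mathbf x_i^T .$$

**Definition 1** A *quadratic rule* is a possibly randomized estimator of $\mathscr A^*$ or $\beta^*$ that depends on $(\mathbf X,\mathbf Y)$ only through $\mathbf Y$, the matrices $\mathbf S_{y,v}$, and the convex hull of the rows in each fold.

Since the first entry of $\mathbf x_i$ is $1$, the matrices $\mathbf S_{y,v}$ determine every functional (2), on every union of folds. The convex hulls determine constraints such as $\mathbf X\beta>0$.

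A quadratic rule may therefore choose $a$ and $t$ after seeing the counts, combine any number of such choices, standardize the columns, use any penalty, and tune it by cross validation with a loss of the form (2). APRiL is such a rule, together with its pilot step and its positivity constraint. So are sliced inverse regression (Li 1991) and SAVE (Cook and Weisberg 1991), with slices defined by the values of the count. Methods whose weights depend on the fitted values, such as iteratively reweighted least squares, are not covered.

Two benchmarks will be useful. First, let $\bar g$ be a primitive of $g^{-1}$, and minimize $\sum_i\{\bar g(\mathbf x_i^T\beta)-Y_i\mathbf x_i^T\beta\}$ over the convex set where all means lie in $[m,M]$. For the log link this is maximum likelihood. The Hessian is at least a constant times $n\mathbf I$, and the gradient at $\beta^*$ has second moment at most $(p+1)Mn$. Hence the error is $O_P(n^{-1/2})$ uniformly under (H1) and (H2), and thresholding selects consistently on $\mathscr P_n(\varepsilon_n)$ whenever $\sqrt n\,\varepsilon_n\to\infty$. Second, for the identity link the same holds for ordinary least squares, which is a quadratic rule.

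## 3 The limits of reweighted least squares

We first state the results, and then describe how the optimal estimator is computed.

### 3.1 Theory

The rational function of $D$ in (1) has logarithmic derivative $\frac1{D(D+1)}-\frac9{(D-1)(D+2)}<0$. It decreases from $\infty$ to $1$ on $(1,\infty)$, so $\kappa>0$ is well defined. For $M/m=10$, $10^2$ and $10^4$ one finds $\kappa\approx3.67$, $2.21$ and $0.96$. As $M/m\to\infty$, we have $\kappa\sim2\sqrt6\,(m/2M)^{1/6}$.

Suppose that $a(y)=0$ for $y>K$, and let $Y\sim\mathrm{Poisson}(\theta)$. Then
$$\mathbb E\,a(Y)=e^{-\theta}A(\theta),\qquad \mathbb E\,a(Y)t(Y)=e^{-\theta}B(\theta) \tag{3}$$
for polynomials $A,B$ of degree at most $K$. The expectation of (2) thus treats $B/A$ as if it were the link. The relevant measure of its error turns out to be
$$\delta_K=\inf\Big\{\max_{[m,M]}\frac{|Ag-B|}{\sqrt A}\ :\ \deg A,\deg B\le K,\ \ A\ge1\text{ on }[m,M]\Big\}.$$

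**Theorem 1** *There are constants $c,C>0$ such that, for all large $K$,*
$$c\,e^{-\kappa K}\le\delta_K\le CK^2e^{-\kappa K}.$$
*The upper bound is achieved by a pair in which $A$ has degree $K$, strictly positive coefficients, and $A(m)=1$.*

The largest count in the sample is about $k_n$, which limits the usable degree. Our main result shows that no quadratic rule escapes this limit.

**Theorem 2** *There are constants $b_0,L>0$, depending only on $m,M,\alpha,p,V$, with the following property. Let $b\le b_0$ and*
$$\varepsilon_n^-=\exp\{-\kappa k_n-Lk_n/\log k_n\}.$$
*Then all sequences of quadratic rules $\hat{\mathscr A}^{(n)}$ and $\hat\beta^{(n)}$ satisfy*
$$\liminf_{n\to\infty}\sup_{\mathscr P_n(\varepsilon_n^-)}\mathbb P\big(\hat{\mathscr A}^{(n)}\ne\mathscr A^*\big)\ge\frac12,\qquad \liminf_{n\to\infty}\sup_{\mathscr P_n(\varepsilon_n^-)}\mathbb P\big(\|\hat\beta^{(n)}-\beta^*\|_2>\varepsilon_n^-\big)\ge\frac12 .$$

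The proof constructs a design in which an active variable and an inactive one can be exchanged without changing the first two moments of a row given its count, for every count likely to occur. The next theorem shows that the constant $\kappa$ is exact.

**Theorem 3** *For every $b>0$ there is a constant $L'>0$ with the following property. Let*
$$\varepsilon_n^+=\exp\{-\kappa k_n+L'k_n/\log k_n\}.$$
*Then the adaptive reweighted Lasso $\hat\beta$ of Algorithm 1, with $\hat{\mathscr A}=\{j\ge1:\hat\beta_j\ne0\}$, satisfies*
$$\inf_{\mathscr P_n(\varepsilon_n^+)}\mathbb P\big(\hat{\mathscr A}=\mathscr A^*,\ \|\hat\beta-\beta^*\|_2\le\varepsilon_n^+\big)\longrightarrow1 .$$

### 3.2 Computations

The estimator uses a single functional (2). Its weights and responses are tabulated in advance from $n$, the link and the constants in (H1) and (H2). The data then enter through one least squares fit and one Lasso. The constant $L_0$ below is fixed in the proof of Theorem 3.

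**Algorithm 1** Adaptive Lasso with Padé weights

1. Set $K=k_n-\lceil L_0k_n/\log k_n\rceil$.
2. Compute the polynomials $A(\theta)=\sum_yA_y\theta^y$ and $B(\theta)=\sum_yB_y\theta^y$ constructed in the proof of Theorem 1.
3. Set $a(y)=y!\,A_y$ and $t(y)=B_y/A_y$ for $y\le K$, and $a(y)=t(y)=0$ for $y>K$.
4. Compute a minimizer $\tilde\beta$ of $\mathcal Q_{a,t}$.
5. Set $\tau=K^3e^{-\kappa K}$, $\gamma=K^2$ and $w_j=(\tau/|\tilde\beta_j|)^\gamma$.
6. Output a minimizer $\hat\beta$ of $\mathcal Q_{a,t}(\beta)+\sum_{j=1}^pw_j|\beta_j|$, with $\beta_j$ fixed at zero when $\tilde\beta_j=0$.

Steps 4 to 6 are the adaptive Lasso of Zou (2006), with an exponent $\gamma$ that grows with $n$.

## 4 Conclusions

For bounded means and fixed dimension, the identity link is essential to the accuracy of globally quadratic approximations. For the log link, and for each Box–Cox exponent in $(-1,1)$ however close to $1$, the best worst-case threshold is $\exp\{-(\kappa+o(1))\log n/\log\log n\}$. No choice of count-dependent weights, transformation or penalty improves on it.

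These statements are asymptotic. The correction of order $k_n/\log k_n$ in the exponent is not negligible at realistic sample sizes, and Algorithm 1 is meant to prove sharpness, not to be used in practice. We have not determined the coefficient of this correction, nor treated means that grow with $n$.

## 5 Appendix: proofs

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m,M,\alpha,p,V$, and also on $b$ in the proof of Theorem 3. The integers $N,K,n$ are assumed large.

**Lemma 1** *There is a real polynomial $H$ of degree $N$, with positive leading coefficient and zeros $-\zeta_1,\dots,-\zeta_N$, where $\sqrt m<\zeta_1<\dots<\zeta_N<\sqrt M$, such that*

*(a) $\frac12e^{\kappa N}\le H(\sqrt m)\le2e^{\kappa N}$;*

*(b) $|H(-\zeta)|\le3H(\zeta)^{1/2}$ for $\zeta\in[\sqrt m,\sqrt M]$;*

*(c) $|H'(-\zeta_j)|\ge cNH(\zeta_j)^{1/2}$ for all $j$;*

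*(d) $\zeta_N\le\sqrt M-cN^{-2}$, and $\zeta_j\ge\sqrt m+c$ for $j\ge N/2+1$.*

*Proof* For $\varphi\in[0,\pi]$ define $u=u(\varphi)>0$ and $\zeta(\varphi)$ by
$$\cosh u\,(\cosh u+\cos\varphi)=D(D+1),\qquad \zeta(\varphi)=2\ell\sinh u\,(\cosh u-\cos\varphi),$$
where $\ell>0$ is chosen so that $\zeta(0)=\sqrt m$. Both functions are smooth and strictly increasing, and $\cosh u$ runs from $D$ to $D+1$. Hence $u(0)=\kappa/2$, and (1) gives $\zeta(\pi)=\sqrt M$.

Put $d=2D(D+1)-1$, and let $H(\zeta)$ be the sum of the $N$-th powers of the roots of
$$z^3-(d+\zeta/\ell)z^2+(d-\zeta/\ell)z-1 .$$
By Newton's identities, $H$ is a polynomial of degree $N$ with leading coefficient $\ell^{-N}$. Comparing elementary symmetric functions shows that for $\zeta=\zeta(\varphi)$ the roots are $e^{2u}$ and $e^{-u\pm i\varphi}$. Replacing $\zeta$ by $-\zeta$ inverts the roots. Therefore
$$H(\zeta(\varphi))=e^{2Nu}+2e^{-Nu}\cos N\varphi,\qquad H(-\zeta(\varphi))=2e^{Nu}\cos N\varphi+e^{-2Nu}. \tag{4}$$
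Since $u\ge\kappa/2$, this proves (a) and (b).

The second expression in (4) has sign $(-1)^j$ at $\varphi=j\pi/N$. It thus vanishes at some $\varphi_j\in((j-1)\pi/N,j\pi/N)$ for $j=1,\dots,N$, and the points $\zeta_j=\zeta(\varphi_j)$ account for all the zeros of $H$. At $\varphi_j$ we have $|\cos N\varphi_j|\le1/2$ and
$$\frac{d}{d\varphi}H(-\zeta(\varphi))=-2Ne^{Nu}\sin N\varphi_j-3Nu'e^{-2Nu}.$$
This has modulus at least $Ne^{Nu}$. As $\zeta'$ is bounded, (c) follows.

Finally, $|\cos N\varphi_N|\le1/2$ gives $\pi-\varphi_N\ge\pi/(3N)$, so that
$$\sqrt M-\zeta_N\ge2\ell\sinh(\kappa/2)(1+\cos\varphi_N)\ge cN^{-2}.$$
For $j\ge N/2+1$ we have $\zeta_j\ge\zeta(\pi/2)$. This proves (d). $\square$

From now on $\theta_j=\zeta_j^2$ and
$$\Omega(\theta)=H(\sqrt\theta)H(-\sqrt\theta).$$
This is a polynomial of degree $N$ with zeros $\theta_1,\dots,\theta_N$, and $\Omega(-s)=|H(i\sqrt s)|^2$ for $s\ge0$.

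We use the classical representation
$$g(\theta)=\int_0^\infty\Big(\frac1{1+s}-\frac1{\theta+s}\Big)d\omega(s),\qquad d\omega(s)=\frac{\sin\pi\alpha}{\pi\alpha}\,s^\alpha ds, \tag{5}$$
with $d\omega=ds$ when $\alpha=0$.

**Lemma 2** *Let $\Psi$ be a polynomial of degree $r$ with distinct positive zeros $z_1,\dots,z_r$, and let $P$ be a polynomial of degree at most $r-2$. Then*
$$\sum_j\frac{P(z_j)}{\Psi'(z_j)}=0,\qquad \sum_j\frac{P(z_j)g(z_j)}{\Psi'(z_j)}=\int\frac{P(-s)}{\Psi(-s)}\,d\omega(s).$$

*Proof* We have $P(z)/\Psi(z)=\sum_jP(z_j)/\{\Psi'(z_j)(z-z_j)\}$. Multiplying by $z$ and letting $z\to\infty$ gives the first identity. Taking $z=-s$ and using (5) then gives the second. $\square$

The next lemma supplies the skewness parameters $h_j$ of the least favourable design.

**Lemma 3** *Let $N=2K+2$ and $\theta_0=m$. Put $q_0=1$, $q_1=\dots=q_N=1/N$, and*
$$r_j=\big(H(\sqrt m)/H(\sqrt{\theta_j})\big)^{1/2}\in(0,1].$$
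*For every $\varepsilon>0$ there are $h_0=0$ and $h_1,\dots,h_N$ with $|h_j|\le C\varepsilon e^{\kappa K}$ such that, for every polynomial $P$ of degree at most $K$,*
$$\sum_{j=0}^Nq_jr_jh_jP(\theta_j)=0,\qquad \sum_{j=0}^Nq_jr_jh_jP(\theta_j)g(\theta_j)=\varepsilon\sum_{j=0}^Nq_jr_j^2P(\theta_j). \tag{6}$$

*Proof* Equip the real polynomials of degree at most $K$ with the inner product
$$\langle P,Q\rangle=\int \frac{P(-s)Q(-s)}{\Omega(-s)}\,d\omega(s).$$
The function $f(\zeta)=\zeta^{\alpha+1/2}P(\zeta^2)/H(\zeta)$ is holomorphic in the right half-plane. It is $O(|\zeta|^{\alpha+1/2})$ at zero and $O(|\zeta|^{\alpha-3/2})$ at infinity. Since $|\alpha|<1$, Cauchy's formula on the imaginary axis applies. With the Cauchy–Schwarz inequality it gives, for $\zeta>0$,
$$|f(\zeta)|^2\le\frac1{4\pi\zeta}\int_{\mathbb R}|f(iy)|^2dy=\frac1{4\pi\zeta}\int_0^\infty\frac{P(-s)^2}{\Omega(-s)}s^\alpha ds .$$
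Hence
$$|P(\theta)|\le CH(\sqrt\theta)\,\|P\|,\qquad\theta\in[m,M]. \tag{7}$$

By (7), the functional $P\mapsto\sum_jq_jr_j^2P(\theta_j)$ has norm at most $CH(\sqrt m)$. Write it as $\langle P,Q\rangle$, and define $h_j$ for $j\ge1$ by
$$q_jr_jh_j=\varepsilon\,Q(\theta_j)/\Omega'(\theta_j).$$
Lemma 2, applied to $PQ$ and $\Psi=\Omega$, gives (6).

By (7) again, $|Q(\theta_j)|\le CH(\zeta_j)H(\sqrt m)$. By Lemma 1(c),
$$|\Omega'(\theta_j)|=\frac{H(\zeta_j)|H'(-\zeta_j)|}{2\zeta_j}\ge cNH(\zeta_j)^{3/2}.$$
Thus $|h_j|\le C\varepsilon H(\sqrt m)^{1/2}\le C\varepsilon e^{\kappa K}$. $\square$

*Proof of Theorem 1* We begin with the lower bound. Let $A,B$ be admissible, with $|Ag-B|\le\delta\sqrt A$ on $[m,M]$. Take $\varepsilon=1$ in Lemma 3 and put $T=\sum_jq_jr_j^2A(\theta_j)$, so that $T\ge A(m)\ge1$. By (6) and the Cauchy–Schwarz inequality,
$$T=\sum_jq_jr_jh_j(Ag-B)(\theta_j)\le Ce^{\kappa K}\delta\sum_jq_jr_j\sqrt{A(\theta_j)}\le Ce^{\kappa K}\delta\sqrt{2T}.$$
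Hence $\delta\ge ce^{-\kappa K}$.

For the upper bound take $N=2K+1$. The measure $d\omega(s)/\Omega(-s)$ has finite moments up to order $2K-1$. So there is a polynomial $A$ of degree $K$ with
$$\int\frac{A(-s)P(-s)}{\Omega(-s)}\,d\omega(s)=0\qquad\text{whenever }\deg P\le K-1. \tag{8}$$
By the usual sign-change argument, $A$ has $K$ negative zeros. After we normalize it by $A(m)=1$, its coefficients are strictly positive and $A\ge1$ on $[m,M]$.

Let $B$ be the polynomial of degree at most $2K$ that interpolates $Ag$ at $\theta_1,\dots,\theta_N$. By Lemma 2 and (8), $\sum_jP(\theta_j)B(\theta_j)/\Omega'(\theta_j)=0$ whenever $\deg P\le K-1$. If $B$ had degree $r>K$, the choice $P(\theta)=\theta^{2K-r}$ would make this sum the ratio of the leading coefficients of $B$ and $\Omega$, which is nonzero. So $\deg B\le K$.

For $\theta\in[m,M]$ define
$$I(\theta)=\int\frac{A(-s)^2}{(\theta+s)\Omega(-s)}\,d\omega(s).$$
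If $\theta$ is not a node, apply Lemma 2 with $\Psi(z)=(\theta-z)\Omega(z)$, using the first identity for $AB$ and the second for $A^2$. Since $Ag-B$ vanishes at the nodes, we obtain
$$|A(\theta)g(\theta)-B(\theta)|=|\Omega(\theta)|\,I(\theta)/A(\theta). \tag{9}$$
At a node, both sides of (9) are zero.

If $\deg P\le K$ and $P(\theta)=A(\theta)$, then $P(z)-A(z)$ is divisible by $\theta-z$. Hence (8) gives
$$I(\theta)\le\int\frac{P(-s)^2}{(\theta+s)\Omega(-s)}\,d\omega(s).$$
Choose $P$ so that $P(\zeta^2)$ is a multiple of $H(\zeta)+H(-\zeta)$. By Lemma 1(a,b), $H(\sqrt\theta)+H(-\sqrt\theta)\ge H(\sqrt\theta)/2$. Since $N$ is odd,
$$|H(i\sqrt s)+H(-i\sqrt s)|^2=4\Omega(-s)\sin^2\Big(\sum_j\arctan\frac{\zeta_j}{\sqrt s}\Big)\le4N^2\Omega(-s)\min(1,M/s).$$
The function $\min(1,M/s)/(m+s)$ is $\omega$-integrable, so
$$I(\theta)\le CN^2A(\theta)^2/H(\sqrt\theta)^2 .$$
In particular $I(\theta)\le I(m)\le CN^2/H(\sqrt m)^2$. Inserting both bounds in (9) gives
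$$\frac{|Ag-B|}{\sqrt A}=|\Omega|\Big(\frac I{A^2}\Big)^{3/4}I^{1/4}\le\frac{CN^2|H(-\sqrt\theta)|}{H(\sqrt\theta)^{1/2}H(\sqrt m)^{1/2}}\le CK^2e^{-\kappa K}.\qquad\square$$

To prove Theorem 2 we need a smoothing lemma. Define $\Phi=(\Phi_0,\Phi_1,\Phi_2):\mathbb R^3\to\mathbb R^9$ by
$$\Phi_0(x)=(x_1,x_1^2),\qquad\Phi_1(x)=(x_2,x_3,x_1x_2,x_1x_3),\qquad\Phi_2(x)=(x_2^2,x_3^2,x_2x_3).$$
The block $\Phi_k$ is homogeneous of degree $k$ in $(x_2,x_3)$. Let $\mathcal U$ be the uniform law on $[\frac14,\frac34]\times[-1,1]^2$.

**Lemma 4** *There is a smooth compactly supported probability density $\chi$ on $\mathbb R^9$ with the following two properties. The law of the sum of nine independent copies of $\Phi(\xi)$, $\xi\sim\mathcal U$, dominates $c\chi$. Moreover, $\|\partial_e\chi^{*r}\|_{L^1}\le C|e|/\sqrt r$ for all $r\ge1$ and $e\in\mathbb R^9$.*

*Proof* No nontrivial linear combination of the coordinates of $\Phi$ is constant on the box. Hence the partial derivatives of $\Phi$ at interior points span $\mathbb R^9$, and the map $(\xi^1,\dots,\xi^9)\mapsto\sum_i\Phi(\xi^i)$ has rank $9$ at some interior point. By the implicit function theorem, the law of the sum dominates a multiple of Lebesgue measure on a ball.

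Take $\chi$ to be the normalized square of a smooth function supported in that ball. It has finite Fisher information. The score of a sum of $r$ independent variables with density $\chi$ is the conditional expectation of the average of their $r$ scores. These scores are independent and centred, so the bound follows from the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 2* Let
$$K=k_n+\lceil L_1k_n/\log k_n\rceil,\qquad L_1=1+2\log\max(M,1).$$
Then $(K+1)!\ge ne^{L_1k_n}$, so under (H2)
$$\mathbb P(\max_iY_i>K)\le nM^{K+1}/(K+1)!\le e^{-k_n}. \tag{10}$$
Put
$$N=2K+2,\qquad\eta=N^{-15},\qquad\varepsilon=\eta e^{-\kappa K}.$$
For a suitable $L$ we have $\varepsilon\ge2\varepsilon_n^-$. We use the notation of Lemma 3, in which now $|h_j|\le C\eta$.

*Step 1: two laws for a row.* Draw $(J,\rho,\xi_2,\xi_3)$ from $\{0,\dots,N\}\times[1+N^{-3},1+2N^{-3}]\times[-1,1]^2$, with density proportional to
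$$q_j\,e^{\theta_j\rho}\,(1+h_j\rho^{-\alpha}\xi_2).$$
Put $\theta=\theta_J\rho$ and draw $Y\sim\mathrm{Poisson}(\theta)$. With $R=g(M)-g(m)+1$, the covariates in model 1 are
$$x_2=r_J\xi_2,\qquad x_3=r_J\xi_3,\qquad x_1=\frac{g(\theta)-g(m)+\varepsilon x_3}R,$$
and any further covariates are zero. Model 2 is obtained by exchanging $x_2$ and $x_3$. In model $l$ we have $g(\theta)=\mathbf x^T\beta^{(l)}$, where
$$\beta^{(1)}=(g(m),R,0,-\varepsilon,0,\dots,0),\qquad\beta^{(2)}=(g(m),R,-\varepsilon,0,0,\dots,0).$$
The active sets are $\{1,3\}$ and $\{1,2\}$, and (H3) holds.

By Lemma 1(d), and because $\varepsilon$ is exponentially small in $N$, the point $(x_1,x_2,x_3)$ lies in the box
$$\mathcal B=\{\varepsilon\le Rx_1\le R-1-\varepsilon,\ |x_2|\le1,\ |x_3|\le1\}.$$
Every point of $\mathcal B$ gives a mean in $[m,M]$ under both models.

*Step 2: the design.* In each fold, take $n'=\lfloor n/(2V)\rfloor$ independent rows as in Step 1. The other rows are deterministic and common to the two models. Eight of them are the vertices of $\mathcal B$, padded with zeros. The remaining ones have $x_1=x_2=x_3=0$, and if $p>3$ their last $p-3$ entries cycle through the signed unit vectors.

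Condition (H2) holds, and the convex hull of each fold is determined by its deterministic rows. The counts at the deterministic rows have laws within total variation $C\varepsilon$ under the two models, since only the means at the $8V$ vertices differ.

We check (H1). The events $\{J=0\}$ and $\{J>N/2\}$ both have probability at least some constant $c_1>0$. On the first, $|x_1|\le CN^{-3}$ and $x_2,x_3$ are independent and uniform on $[-1,1]$. On the second, $x_1\ge c_2>0$ by Lemma 1(d). For $z\in\mathbb R^4$ put $z_*^2=z_0^2+z_2^2+z_3^2$. Then $\mathbb E(z_0+z_1x_1+z_2x_2+z_3x_3)^2$ is at least
$$c_1\max\big\{z_*^2/6-CN^{-6}z_1^2,\ \ c_2^2z_1^2/2-3z_*^2\big\}\ge c|z|^2 .$$
The deterministic rows control the other coordinates. By Chebyshev's inequality, (H1) holds with a constant $b_0>0$ with probability tending to one.

It remains to compare the contributions of the random rows under the two models.

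*Step 3: the conditional moments agree.* In model 1, the joint density of $(Y,J,\rho,\xi_2,\xi_3)$ is proportional to $q_j(\theta_j\rho)^y(1+h_j\rho^{-\alpha}\xi_2)/y!$. In particular
$$\mathbb P(Y=y,J=j)=\upsilon_y\,q_j\theta_j^y,\qquad \upsilon_y\ge\frac{e^{-M}}{2\,y!}, \tag{11}$$
where $\upsilon_y$ does not depend on $j$. Given $(Y,J,\rho)$, the variables $\xi_2,\xi_3$ are independent. Their means are $h_J\rho^{-\alpha}/3$ and $0$, and both have second moment $1/3$.

Let $y\le K$. Since $g(\theta_j\rho)=\rho^\alpha g(\theta_j)+g(\rho)$, the identities (6) with $P(\theta)=\theta^y$ give
$$\mathbb E[x_2\mid Y=y]=0,\qquad\mathbb E[g(\theta)x_2\mid Y=y]=\varepsilon\,\mathbb E[x_3^2\mid Y=y].$$
The variables $x_3$, $x_2x_3$ and $g(\theta)x_3$ have conditional mean zero. Consequently
$$R\,\mathbb E[x_1x_2\mid Y=y]=\varepsilon\,\mathbb E[x_3^2\mid Y=y]=R\,\mathbb E[x_1x_3\mid Y=y].$$
Thus $\mathbb E[\Phi(x)\mid Y=y]$ is the same in both models. The means of $\Phi_0$ and $\Phi_2$ agree even when we also condition on $J$.

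*Step 4: a common smooth component.* Condition on $Y=y\le K$ and $J=j$. Then $g(\theta)$ ranges over an interval $[o_j,o_j+\Delta_j]$ with $cN^{-3}\le\Delta_j\le CN^{-3}$. Its density is proportional to $\rho^{y+1-\alpha}$. After rescaling to $[0,1]$, this density is monotone and lies between $1/2$ and $2$. Introduce the coordinates
$$\xi=\Big(\frac{Rx_1+g(m)-o_j}{\Delta_j},\ \frac{x_2}{r_j},\ \frac{x_3}{r_j}\Big).$$

Removing the skewness $h_j$ and the shift $\varepsilon x_3/\Delta_j$ changes the law of $\xi$ in model 1 by at most $C(\eta+\varepsilon N^3)\le C\eta$ in total variation. The resulting law is symmetric in its last two coordinates. So the laws of $\xi$ in the two models are within $C\eta$ of each other.

Both laws have density at least $1/16$ on the support of $\mathcal U$. They can therefore be written as $\frac18\mathcal U+\frac78\nu_{y,j}^{(l)}$, for $l=1,2$. Call a row *common* if it is drawn from $\mathcal U$, and *ordinary* otherwise.

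Put $\Lambda_{y,j}=n'\,\mathbb P(Y=y,J=j)$. Call $j$ *frequent* for $y$ if $\Lambda_{y,j}\ge N$, and *rare* otherwise. In each fold, and for each $y\le K$ and frequent $j$, divide the corresponding common rows into groups of nine. By Lemma 4, the sum of $\Phi(\xi)$ over a group can be generated by drawing from $\chi$ with probability $c$, and from a residual law otherwise. In the first case call the group *smooth*.

By Chernoff's bound, the number of smooth groups is at least $c\Lambda_{y,j}$, except with probability $Ce^{-cN}$. By a union bound and (10), with probability $1-o(1)$ this holds for all folds and all frequent pairs, and no count exceeds $K$. Call this the *good event*.

We now condition on the following labels: the counts of the random rows, which rows are common, the value of $J$ for each common row, and which groups are smooth. The labels have the same law in both models. We do not condition on $J$ for ordinary rows. Given the labels, the sums of $\Phi(x)$ belonging to different counts or different folds are independent.

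*Step 5: replacing the ordinary rows.* Fix labels in the good event, a fold, and a count $y\le K$, and drop $y$ from the notation. Let $\pi_j=\mathbb P(J=j\mid Y=y)$, and let $\nu_j$ be the signed measure $\nu^{(1)}_{y,j}-\nu^{(2)}_{y,j}$, expressed in the coordinates $x$. The laws of an ordinary row in the two models differ by $\sum_j\pi_j\nu_j$. Each $\nu_j$ has mass zero and total variation at most $C\eta$. By Step 3,
$$\sum_j\pi_j\int\Phi\,d\nu_j=0,\qquad\int\Phi_0\,d\nu_j=0,\qquad\int\Phi_2\,d\nu_j=0. \tag{12}$$

Change the ordinary rows from model 1 to model 2 one at a time. Each change alters the probability that the sum of the $\Phi(x)$ lies in a Borel set $E$ by
$$\sum_j\pi_j\int F(\Phi)\,d\nu_j,\qquad F(z)=\mathbb P(W+z\in E), \tag{13}$$
where $W$ is the sum over the other rows. We shall bound the modulus of (13) by $\sum_j\pi_jb_j$, with deterministic numbers $b_j$ satisfying
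$$\Lambda_jb_j\le C\eta N^{12}. \tag{14}$$

If the index $N$ is rare, then $\Lambda_j\le N\Lambda_N\le N^2$ for all $j$, by (11). In this case $b_j=C\eta$ suffices.

Suppose now that the index $N$ is frequent, and put
$$\sigma_k=\max_{j\text{ frequent}}r_j^k\sqrt{\Lambda_j},\qquad k=0,1,2.$$
For a row with $J=j$, the vector $\Phi(x)$ is an affine function of $\Phi(\xi)$. Its linear part is block diagonal, and the inverse of the $k$-th block has norm at most $CN^6r_j^{-k}$.

Split the smooth groups of each frequent $j$ into two halves. This exhibits two independent summands of $W$. For a direction in block $k$, apply Lemma 4 to the groups of an index that attains $\sigma_k$. Since convolution does not increase $L^1$ norms, the density $f$ of either summand satisfies, for $e=(e_0,e_1,e_2)$,
$$\|\partial_ef\|_{L^1}\le\|e\|_*:=CN^6\sum_{k=0}^2|e_k|/\sigma_k .$$
Putting one derivative on each summand, we get
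$$|\partial_eF|\le\|e\|_*,\qquad|\partial_e^2F|\le\|e\|_*^2 . \tag{15}$$

By (12), we may replace $F(z)$ in (13) by $F(z)-F(0)-\nabla F(0)\cdot z$. On the support of $\nu_j$ we have $|\Phi_k|\le Cr_j^k$. If $j$ is frequent, it follows that $\|\Phi\|_*\le CN^6\Lambda_j^{-1/2}$ there. Taylor's formula and (15) then give $b_j=C\eta N^{12}/\Lambda_j$, as required.

If $j$ is rare, we bound $F$ and the linear term separately. By (12), only $\Phi_1$ contributes to the linear term, so we may take
$$b_j=C\eta\,(1+N^6r_j/\sigma_1).$$
Since $\Lambda_j<N$, the bound (14) will follow from
$$r_j\sqrt{\Lambda_j}\le\sqrt N\,\sigma_1. \tag{16}$$

To prove (16), let $y_0=N\sqrt M/\{2(\sqrt m+\sqrt M)\}$, and note that $y_0\le(1-c)k_n$. If $y<y_0$, then $y!\le n^{1-c+o(1)}$, and (11) shows that every index is frequent. So the existence of a rare index forces $y\ge y_0$. On $[\sqrt m,\sqrt M]$ we have
$$\frac{\zeta H'(\zeta)}{H(\zeta)}=\sum_{i=1}^N\frac\zeta{\zeta+\zeta_i}\le2y_0 .$$
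Hence $\theta^y/H(\sqrt\theta)$ is nondecreasing on $[m,M]$. By (11), $r_j^2\Lambda_j\le Nr_N^2\Lambda_N\le N\sigma_1^2$, which is (16). This proves (14) in all cases.

*Step 6: conclusion.* The expected number of ordinary rows with count $y$ in a fold is at most $n'\,\mathbb P(Y=y)$. After averaging over the labels, that count and that fold contribute at most $\sum_j\Lambda_jb_j\le C\eta N^{13}$ to the total variation distance.

We sum over $y\le K$ and over the folds, and add the probability that the good event fails and the contribution of the deterministic rows. The inputs of a quadratic rule have laws under the two models at total variation distance at most
$$C\eta N^{14}+C\varepsilon+o(1)=o(1).$$

The two active sets differ. So under one of the models the rule selects incorrectly with probability at least $\frac12-o(1)$. The random design belongs to the class with probability $1-o(1)$, and given the design the counts follow the model of Section 2. Hence some deterministic pair in $\mathscr P_n(\varepsilon)\subset\mathscr P_n(\varepsilon_n^-)$ has error probability at least $\frac12-o(1)$.

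The same argument applies to estimation, because $\|\beta^{(1)}-\beta^{(2)}\|_2=\sqrt2\,\varepsilon>2\varepsilon_n^-$. $\square$

*Proof of Theorem 3* The functions $a,t$ of Algorithm 1 satisfy (3). Since $A$ has positive coefficients and $A(m)=1$, we have $A\le(M/m)^K$ on $[m,M]$. By Theorem 1, $|B|\le e^{CK}$ there as well. Bernstein's growth inequality for polynomials and Cauchy's estimate on the unit circle give $A_y+|B_y|\le e^{CK}$. Therefore, for $Y\sim\mathrm{Poisson}(\theta)$ with $\theta\le M$,
$$\mathbb E\big[a(Y)^2(1+t(Y)^2)\big]=e^{-\theta}\sum_{y\le K}y!\,(A_y^2+B_y^2)\theta^y\le K!\,e^{CK}.$$

Define
$$\mathbf G=\frac1n\sum_ia(Y_i)\mathbf x_i\mathbf x_i^T,\qquad\mathbf Z=\frac1n\sum_ia(Y_i)\big(t(Y_i)-g(\mu_i^*)\big)\mathbf x_i .$$
By independence, there is a constant $C_0$ such that
$$\mathbb E\|\mathbf G-\mathbb E\mathbf G\|^2+\mathbb E\|\mathbf Z-\mathbb E\mathbf Z\|_2^2\le K!\,e^{C_0K}/n .$$
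Set $L_0=2C_0+4\kappa$. Since $K!\le k_n!/K^{k_n-K}\le ne^{-L_0k_n/2}$, the right-hand side is at most $e^{-2\kappa K}$. With probability at least $1-K^{-2}$, both deviations are therefore at most $Ke^{-\kappa K}$. We work on this event.

Since $A\ge1$ on $[m,M]$, (3) and (H1) give $\mathbb E\mathbf G\succeq be^{-M}\mathbf I$. Hence $\mathbf G\succeq\frac12\mathbb E\mathbf G$. Put $\delta=K^2e^{-\kappa K}$. For every vector $z$, Theorem 1 and the Cauchy–Schwarz inequality give
$$|z^T\mathbb E\mathbf Z|\le\frac{C\delta}n\sum_ie^{-\mu_i^*}\sqrt{A(\mu_i^*)}\,|z^T\mathbf x_i|\le C\delta\,\big(z^T(\mathbb E\mathbf G)z\big)^{1/2}.$$
Write $\|z\|_{\mathbf G}^2=z^T\mathbf Gz$. As $\tilde\beta-\beta^*=\mathbf G^{-1}\mathbf Z$, it follows that
$$\|\tilde\beta-\beta^*\|_{\mathbf G}\le C\delta,\qquad\|\tilde\beta-\beta^*\|_2\le C\delta\le\tau/2 .$$

Choose $L'$ so that $\varepsilon_n^+\ge3\tau$. Then $w_j\le2^{-K^2}$ for active $j$, and $w_j\ge2^{K^2}$ for inactive $j$.

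Up to a constant, $\mathcal Q_{a,t}(\beta)$ equals $\frac12\|\beta-\tilde\beta\|_{\mathbf G}^2$. Moreover $\|\beta^*\|_2\le C$ by (H1) and (H2). Comparing the penalized functional at $\hat\beta$ and at $\beta^*$ yields
$$\|\hat\beta-\tilde\beta\|_{\mathbf G}^2\le C\delta^2+C\,2^{-K^2}.$$
Thus $\|\hat\beta-\beta^*\|_2\le C\delta\le\tau$, and all active variables are selected.

Suppose that $\hat\beta_j\ne0$ for an inactive $j$. The optimality condition in that coordinate gives
$$w_j=|(\mathbf G(\hat\beta-\tilde\beta))_j|\le\|\mathbf G\|\,\|\hat\beta-\tilde\beta\|_2\le e^{CK},$$
which contradicts $w_j\ge2^{K^2}$. Hence $\hat{\mathscr A}=\mathscr A^*$. All the bounds are uniform over $\mathscr P_n(\varepsilon_n^+)$. $\square$
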